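\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{problem*}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{The Integrality Gap of Recharging Bandits:\\ Optimal Rounding under Stochastic Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a recharging bandit problem, the payoff of an arm drops when the arm is played and recovers while it rests. The standard benchmark for planning is a linear program that enforces the limit on the number of plays only on average. Papadigenopoulos, Caramanis and Shakkottai showed how to collect a $(1-1/e)$-fraction of its value. We determine how much can be collected when recovery may be random. The answer is exactly
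\[
\gamma^*=\frac{M^*}{1+M^*}=0.7871\ldots,\qquad\text{where}\qquad M^*=\min_{u>0}\frac{(1+u)(1+3u+6u^2+6u^3)}{3u}.
\]
A polynomial-time rounding algorithm achieves $\gamma^*$ on every instance, and instances with four arms show that no policy can guarantee more. The same constant is the exact integrality gap of blocking bandits with stochastic delays and of preemptive machine replenishment. For deterministic recovery, we show that the gap lies between $\gamma^*$ and $15/19=0.7894\ldots$. The algorithm keeps conflicting arms on a stack, which it updates in a way that has an explicit stationary distribution for all recovery laws.
\end{abstract}

\section{Introduction}

A platform that shows content from the same source too often loses the attention of its user, and regains it by letting the source rest. Kleinberg and Immorlica \cite{KI18} modeled this effect by arms whose payoffs grow with the time since their last play. In many applications the recovery is also random. A source becomes interesting again when it publishes something new, a vehicle can be reassigned when its trip ends, and a machine needs the repairman again when it fails. We study the following problem, which covers both kinds of recovery.

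\begin{problem*}[Bandits with stochastically recharging payoffs]
Each of $n$ arms has an observable state, which is redrawn from a fixed distribution whenever the arm is played. While the arm rests, its state follows a Markov chain along which its payoff never decreases. The arm may be blocked during an initial part of the rest. In every round the player chooses at most $k$ unblocked arms and receives their payoffs. The goal is to maximize the expected total payoff over an unknown horizon.
\end{problem*}

We call this problem $k$-SRB. Following \cite{PCS22}, we write $k$-RB for the special case in which the payoff of an arm is a fixed non-decreasing function of the time since its last play.

If the limit of $k$ plays only has to hold on average, the problem becomes a small linear program (LP), namely Whittle's relaxation \cite{W88}. This LP is both the usual starting point for algorithms and the usual certificate of their quality. We ask what fraction of its value a real schedule can always collect.

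\subsection{Background and Related Work}

For $1$-RB with concave payoffs, Kleinberg and Immorlica \cite{KI18} gave an approximation scheme. For step functions, known as blocking bandits, Basu et al.\ \cite{BSSS19} proved that the greedy policy collects a $(1-1/e)$-fraction of the LP value. Simchi-Levi, Zheng and Zhu \cite{SZZ21} obtained the first constant factor for arbitrary monotone payoffs.

The work closest to ours is that of Papadigenopoulos, Caramanis and Shakkottai \cite{PCS22}. They showed that an extreme point of the LP assigns a single period to every arm that it uses, apart from at most one \emph{irregular} arm. They gave the arms independent random offsets, as in \cite{PC21}, and played the best $k$ arms that are due in each round. This yields the factor $1-k^k/(e^k k!)$, which comes from the correlation gap of the uniform matroid \cite{Y11}. To our knowledge it is the best published guarantee for $k$-RB. They asked whether its value $1-1/e$ at $k=1$ can be improved.

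For random recovery, Atsidakou et al.\ \cite{APBCS21} introduced blocking bandits with stochastic delays and proved that the greedy policy is a $1/2$-approximation under any downward-closed constraint. Munagala and Shi \cite{MS08} proved a factor of $1.51$, that is, a fraction of about $0.66$, for an index policy in the machine replenishment problem. Guha, Munagala and Shi \cite{GMS10} gave LP-based $2$-approximations for other monotone restless bandits. In the related pinwheel problem, where the periods are hard constraints, the sharp density threshold is due to Kawamura \cite{K24}, and NP-hardness and an approximation scheme are due to Kleinberg and Mishra \cite{KM26}.

\subsection{Technical Contributions}

Let
\begin{equation}\label{eq:const}
M^*=\min_{u>0}\frac{(1+u)(1+3u+6u^2+6u^3)}{3u}\approx 3.6979,
\qquad
\gamma^*=\frac{M^*}{1+M^*}\approx 0.78714 .
\end{equation}
Our main result is that the integrality gap of $1$-SRB is exactly $\gamma^*$.

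On the algorithmic side, we round any feasible LP solution in polynomial time and keep a $\gamma^*$-fraction of its value, for every $k$ (Theorem~\ref{thm:round}). For $k$-RB with $k=1,2,3$, this improves the factors $0.632$, $0.729$ and $0.776$ of \cite{PCS22}.

On the other side, we give four-arm instances on which no policy beats $\gamma^*$ by more than an arbitrarily small amount, whatever its running time (Theorem~\ref{thm:tight}). These are instances of blocking bandits with stochastic delays and also of machine replenishment. Hence the gap of both problems is exactly $\gamma^*$.

For the deterministic problem $1$-RB, we give three-arm instances whose gap tends to $15/19$ (Theorem~\ref{thm:det}). This places the gap of the LP in \cite{PCS22} in the interval $[0.7871,\,0.7895]$. We do not determine its exact value within this interval. Our negative results concern the relaxation and are not statements of computational hardness.

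\subsection{Key Ideas and Intuition}

\paragraph{Letting arms wait on a stack.}
The algorithm of \cite{PCS22} discards a play that loses a conflict. Postponing the play is more economical, since waiting never lowers its payoff. However, postponement makes the arms dependent, and the correlation gap no longer applies. We keep the waiting arms on a stack and update them one at a time in a fixed cyclic order. Each update preserves an explicit distribution. The throughput under this distribution depends on the arms only through their LP playing rates.

This construction is a discrete-time counterpart of the preemptive last-come-first-served queue, whose product form and insensitivity are classical \cite{BCMP75,K79}. Its state-dependent probabilities follow the idea of balanced allocations \cite{BP03}. Simulating the single-arm policies of the LP is also a known device; see, e.g., \cite{HXCW23}. The cyclic order is what turns the preemptive queue into a schedule of indivisible plays.

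\paragraph{Slowing all arms equally.}
An uncontrolled stack favors arms with small rates at the expense of the arm with the largest rate. As in contention resolution schemes \cite{CVZ14}, we need every arm to keep the same fraction of its rate. We achieve this with an admission rule that treats the largest arm separately and lies between two explicit bounds. The constant $M^*$ arises when the remaining arms are three equal ones.

\paragraph{Where the LP is too optimistic.}
Suppose that one arm alternates between long bursts of plays and long rests. The LP lets the other arms use all the capacity that this arm leaves on average. In a real schedule they cannot recharge fast enough to fill its rests. Both of our hard instances use this effect. In the deterministic one, the alternating arm is the irregular arm of \cite{PCS22}.

\medskip
Two proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

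\paragraph{Problem definition and notation.}
Each arm $i\in[n]$ has a finite set of states, a transition matrix $P_i$ and a reset distribution $\nu_i$, all given explicitly. A state is either \emph{blocked} or \emph{available}, and an available state $s$ has a mean payoff $p_i(s)\in[0,1]$. In each round the player observes all states and plays at most $k<n$ available arms. The next state of a played arm is drawn from $\nu_i$, and every other arm moves according to $P_i$. All transitions are independent, and all arms start in available states. We assume \emph{monotonicity}:
\[
\text{if $s$ is available and $P_i(s,s')>0$, then $s'$ is available and $p_i(s')\ge p_i(s)$.}
\]
The model has three special cases of interest.
\begin{itemize}
\item In $k$-RB, the state is the delay $\tau\in[\tau^{\max}]$, and all states are available. A play resets the state to $1$, and a rest moves it to $\min\{\tau+1,\tau^{\max}\}$. The initial delays equal $1$.
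\item In blocking bandits with stochastic delays, an arm has a fixed mean payoff and is blocked for an independent random time after each play. The blocked states record how long the arm has been blocked.
\item A \emph{two-state arm with parameters $(\eta,\theta)$} becomes blocked with probability $\theta$ when played. While blocked, it becomes available with probability $\eta$ per round. Such arms describe preemptive machine replenishment in discrete time. A blocked arm is a working machine that earns $r$ per round, and a play is one round of repair. Failures and completed repairs alternate, so in the long run this is equivalent to paying $r\theta/\eta$ per play.
\end{itemize}

We write $S-i$ for $S\setminus\{i\}$. Given rates $y_i\in[0,1)$, we put $y(S)=\sum_{i\in S}y_i$ and $u_i=y_i/(1-y_i)$. We denote by $e_m(B)$ the $m$-th elementary symmetric polynomial of $(u_i)_{i\in B}$. Throughout, $X$ is a random set that contains each $i$ independently with probability $y_i$, and $\Pi=\prod_i(1-y_i)$. Note that
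\begin{equation}\label{eq:odds}
\Pro[X\cap B=S]=\prod_{i\in B}(1-y_i)\prod_{i\in S}u_i\qquad\text{for all }S\subseteq B .
\end{equation}

\paragraph{The LP relaxation.}
Let $x_i(s)$ and $z_i(s)$ denote the fractions of rounds in which arm $i$ is in state $s$ and is played or rested, respectively. We fix $x_i(s)=0$ for blocked $s$ and write $y_i=\sum_s x_i(s)$. The relaxation is
\begin{equation}\label{lp}\tag{LP}
\begin{aligned}
\max_{x,z\ge0}\quad&\sum_{i}\sum_{s\text{ available}} p_i(s)\,x_i(s)\\
\text{s.t.}\quad&\sum_i y_i\le k,\\
&x_i(s')+z_i(s')=y_i\,\nu_i(s')+\sum_s z_i(s)P_i(s,s')&&\forall i,s',\\
&\sum_s\big(x_i(s)+z_i(s)\big)=1&&\forall i .
\end{aligned}
\end{equation}
Let $V^*$ be its optimal value. Let $\opt(T)$ be the optimal expected payoff in $T$ rounds, and put $\opt=\limsup_T\opt(T)/T$. The expected frequencies of any $T$-round policy satisfy the constraints up to an error of $1/T$, so $\opt\le V^*$ by compactness. The \emph{integrality gap} of a class of instances is the infimum of $\opt/V^*$ over its members with $V^*>0$.

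For $k$-RB, the equality constraints say that $z_i(\tau)=\sum_{\tau'>\tau}x_i(\tau')$ for $\tau<\tau^{\max}$ and that $z_i(\tau^{\max})=1-\sum_\tau\tau x_i(\tau)$. Eliminating $z$ leaves the constraints $\sum_i y_i\le k$ and $\sum_\tau\tau x_i(\tau)\le1$. This is the LP of \cite{PCS22}.

\paragraph{Numerical facts.}
The function minimized in \eqref{eq:const} equals $(u^{-1}+4+9u+12u^2+6u^3)/3$. It is strictly convex, and at $u=1/4$ it has value $355/96$ and positive derivative. Hence $M^*<3.7$, and the minimizer satisfies $u^*<1/4$. We verify polynomial inequalities with the following consequence of Taylor's theorem.

\begin{fact}\label{fact:tangent}
If $f''\ge2c>0$ on an interval containing $\xi_0$, then $f\ge f(\xi_0)-f'(\xi_0)^2/(4c)$ on that interval.
\end{fact}

\section{Structural Properties of Stack Interleaving}\label{sec:stack}

We first describe our scheduler in a setting without payoffs. A \emph{request chain} is a finite Markov chain with kernel $K_i$, a stationary distribution $\mu_i$, and a designated set of \emph{requesting} states. Its \emph{rate} $y_i$ is the $\mu_i$-probability of that set. We are given $n$ such chains. We may pause any of them, and we may serve one request per round.

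\begin{definition}[Admission rules]\label{def:rule}
Let $q$ assign a number $q_i(S)>0$ to every $i\in[n]$ and $S\subseteq[n]-i$. Define
\[
\Phi_q(\emptyset)=1,\qquad \Phi_q(S)=\sum_{i\in S}q_i(S-i)\quad\text{for }S\neq\emptyset .
\]
We call $q$ an \emph{admission rule} if $a_i(S):=q_i(S)/\Phi_q(S)\le1$ for all $i$ and $S$. The rule is \emph{$\Lambda$-balanced} if $\E[q_i(X-i)]=\Lambda$ for every $i$.
\end{definition}

A \emph{configuration} consists of a state $\omega_i$ for each chain and a stack $(i_1,\dots,i_h)$. The stack lists, from bottom to top, exactly those chains that are in requesting states. A chain is \emph{buried} if it is on the stack but not on top. Let $\pi$ be the distribution on configurations that is proportional to the weight
\begin{equation}\label{eq:weight}
\prod_{i=1}^n\mu_i(\omega_i)\;\prod_{\ell=1}^h a_{i_\ell}\big(\{i_1,\dots,i_{\ell-1}\}\big).
\end{equation}

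\begin{algorithm2e}
\DontPrintSemicolon
\caption{Stack-Interleave}\label{algo}
Draw the initial configuration from $\pi$.\;
\For{$t=1,2,\dots$}{
  \For{$i=1,\dots,n$ \emph{(the turn of $i$)}}{
    \uIf{$i$ is on top of the stack}{Pop $i$ and advance its chain by one step.\;}
    \ElseIf{$i$ is not on the stack}{With probability $a_i(S)$, where $S$ is the set on the stack, advance its chain by one step.\;}
    \If{chain $i$ was advanced in this turn and its new state is requesting}{Push $i$.\;}
  }
  Serve the top entry of the stack, if there is one, and leave it on the stack.\;
}
\end{algorithm2e}

Every push creates a new \emph{entry}. Algorithm~\ref{algo} keeps no record of which entries have been served. The next lemma shows that it does not need one.

\begin{lemma}\label{lem:once}
Every entry is served at most once. Every entry pushed by the algorithm is served before it is popped.
\end{lemma}
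\begin{proof}
Fix an entry of chain $i$, and consider the moments between turns at which it is on top. Label each such moment by the turn that has just ended.

Suppose that the entry is on top just before a turn of $j\ne i$. If $j$ is not pushed, the entry is still on top after this turn. If $j$ is pushed, the position directly above our entry is held by $j$ until some later turn of $j$ vacates it. In both cases the next moment on top has label $j$. If instead the entry is on top just before a turn of $i$, it is popped.

The labels are therefore cyclically consecutive, and the entry is popped right after the first label that equals $i-1$ modulo $n$. In particular, no label repeats. For an entry pushed by the algorithm the first label is $i$, so all $n$ labels occur before it is popped. Finally, the entry is served exactly at the moments with label $n$.
\end{proof}

\begin{lemma}[Product form]\label{lem:product}
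Every turn preserves $\pi$. If the admission rule is $\Lambda$-balanced, then in every round and for every requesting state $\omega$ of chain $i$,
\[
\Pro[\,i\text{ is served in state }\omega\,]=\frac{\Lambda}{\Pi+\Lambda\sum_j y_j}\;\mu_i(\omega).
\]
\end{lemma}
\begin{proof}
Consider a turn of $i$. It does not change configurations in which $i$ is buried. Group the remaining configurations by the states of the other chains and by the stack with $i$ deleted. The turn maps each group to itself, and the members of a group are indexed by $\omega_i$.

Fix a group, and let $S$ be its set of stacked chains other than $i$. For some constant $c$, the weight of the member $\omega_i$ is $c\,a_i(S)\mu_i(\omega_i)$ if $\omega_i$ is requesting, and $c\,\mu_i(\omega_i)$ otherwise. The chain advances with probability $1$ in the first case and with probability $a_i(S)$ in the second. So the mass that advances is $c\,a_i(S)\mu_i$. Since $\mu_iK_i=\mu_i$, the turn preserves all weights.

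For the second claim, sum the second product in \eqref{eq:weight} over all orderings of a set $S$. The result is $\Phi_q(S)$. Indeed, by induction, the orderings with $i$ on top contribute $\Phi_q(S-i)\,a_i(S-i)=q_i(S-i)$. It follows that the configurations with $i$ on top in state $\omega$ have total weight
\[
\mu_i(\omega)\sum_{S\subseteq[n]-i}\Pro[X-i=S]\,q_i(S)=\mu_i(\omega)\Lambda .
\]
Those with an empty stack have total weight $\Pi$. Normalizing gives the formula.
\end{proof}

When the rates sum to $1$, every chain thus runs at speed $\Lambda/(\Pi+\Lambda)$. This speed is at least $\gamma^*$ exactly when $\Lambda\ge M^*\Pi$.

\section{Optimal Rounding Guarantees for Planning}\label{sec:round}

We first construct a balanced rule with $\Lambda\ge M^*\Pi$. We then apply Algorithm~\ref{algo} to request chains obtained from \eqref{lp}.

\subsection{Approximation Analysis: Balancing the Arms}\label{sec:balance}

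In this subsection $n\ge2$, the rates are positive and sum to $1$, and $y_1$ is the largest rate. For a set $B$, define
\[
Z(B)=\sum_{m\ge0}m!\,e_m(B).
\]
This is the normalizing constant of the classical finite-source queue. The following lemma, proved in Appendix~\ref{app:Z}, is where $M^*$ comes from.

\begin{lemma}\label{lem:Z}
If $y(B)<1$, then $Z(B)\ge M^*\,y(B)$.
\end{lemma}

We need a second inequality to take care of the arms other than the largest.

\begin{lemma}\label{lem:second}
Let $j\ne1$ and $B=[n]\setminus\{1,j\}$. Write $e_m=e_m(B)$, and put
\[
H=1+(1+y_1)(e_1+2e_2)+(6+4y_1)e_3+(16+4y_1)e_4+\sum_{\{a,b\}\subseteq B}(y_a+y_b)u_au_b,
\]
where the sum is over two-element subsets. Then $H\ge3.7\,(1-y_1)(1-y_j)$.
\end{lemma}
\begin{proof}
Let $\sigma=y(B)=1-y_1-y_j$. We claim that
\begin{equation}\label{eq:G}
H\ \ge\ G(y_1,\sigma):=1+(1+y_1)(\sigma+\sigma^2)+\Big(1+\frac{2y_1}{3}\Big)\Big(\sigma^3+\frac{\sigma^4}{2}\Big).
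\end{equation}
Substitute $u_a=y_a+y_a^2+\cdots$, and view both sides as power series in $(y_a)_{a\in B}$ with $y_1$ held fixed. All coefficients of $H$ are non-negative, $G$ has degree four, and both constant terms equal $1$. The coefficients of the other monomials of degree at most four are as follows.
\[
\begin{array}{l|l|l}
\text{exponents}&\text{coefficient in }H&\text{coefficient in }G\\\hline
(1),\ (2),\ (3),\ (4)&1+y_1&\text{at most }1+y_1\\
(1,1)&2+2y_1&2+2y_1\\
(2,1)&3+2y_1&3+2y_1\\
(3,1)&3+2y_1&2+4y_1/3\\
(2,2)&4+2y_1&3+2y_1\\
(1,1,1),\ (2,1,1)&6+4y_1&6+4y_1\\
(1,1,1,1)&16+4y_1&12+8y_1
\end{array}
\]
Since $y_1\le1$, this proves \eqref{eq:G}.

Now $G$ is non-decreasing in $y_1$, and $y_1\ge(1-\sigma)/2$ because $y_1\ge y_j$. Also $(1-y_1)(1-y_j)\le(1+\sigma)^2/4$. It therefore suffices to show that
\[
f(\sigma):=120\Big[G\Big(\frac{1-\sigma}{2},\sigma\Big)-\frac{3.7}{4}(1+\sigma)^2\Big]
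=9-42\sigma+9\sigma^2+100\sigma^3+40\sigma^4-20\sigma^5
\]
is non-negative on $[0,1]$. On this interval $f''\ge18$. Moreover $f(1/3)=28/243$ and $f'(1/3)=164/81$. Fact~\ref{fact:tangent} gives
\[
f\ge\frac{28}{243}-\frac1{36}\Big(\frac{164}{81}\Big)^2=\frac{80}{59049}>0 .\qedhere
\]
\end{proof}

\begin{lemma}[Balanced rule]\label{lem:rule}
There is a $\Lambda$-balanced admission rule with $\Lambda\ge M^*\Pi$.
\end{lemma}
\begin{proof}
\emph{Step 1: choosing $\Lambda$.}
Write $m(S)=|S-1|$ for the number of elements of $S$ other than $1$. Let $\bar L=\max\{4,n!\}$. For $L\in[4,\bar L]$, put
\[
\varphi(m)=\min\{m!,L\},\qquad \Lambda=\E[\varphi(m(X))].
\]
The quantity $\Lambda$ is continuous and non-decreasing in $L$. At $L=\bar L$, equation \eqref{eq:odds} and Lemma~\ref{lem:Z} give
\[
\Lambda=\frac{\Pi}{1-y_1}\,Z(\{2,\dots,n\})\ge M^*\Pi,
\]
since the rates of $2,\dots,n$ sum to $1-y_1$. Choose the least $L\in[4,\bar L]$ for which $\Lambda\ge3.7\,\Pi$, or $L=\bar L$ if there is none. Then
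\begin{equation}\label{eq:choice}
\Lambda\ge M^*\Pi,\qquad\text{and either }L=4\text{ or }\Lambda\le3.7\,\Pi .
\end{equation}

\emph{Step 2: a base rule.}
For $j\notin S$, define
\[
b_j(S)=\varphi(m(S))+\frac{y_j}{y_1}\,\ind{1\in S\text{ and }|S|=2}.
\]
Let $\psi(0)=1$ and $\psi(m)=m\,\varphi(m-1)$ for $m\ge1$. Note that $\psi\ge\varphi$. Writing $m=m(S)$, we obtain from Definition~\ref{def:rule} that
\begin{equation}\label{eq:Phib}
\Phi_b(S)=\psi(m)+\ind{1\in S}\Big(\varphi(m)\,\ind{m\ge1}+\frac{y(S-1)}{y_1}\,\ind{m=2}\Big).
\end{equation}
Hence $b_j(S)\le\Phi_b(S)$. This follows from $\varphi\le\psi$ unless $1\in S$ and $|S|=2$, and in that case $b_j(S)=1+y_j/y_1\le2=\Phi_b(S)$.

\emph{Step 3: two bounds.}
By definition, $\E[b_1(X-1)]=\Lambda$. We claim that for every $j\ne1$,
\begin{equation}\label{eq:sandwich}
\E[b_j(X-j)]\ \le\ \Lambda\ \le\ \E[\Phi_b(X-j)].
\end{equation}
Let $B=[n]\setminus\{1,j\}$ and $N=|X\cap B|$. By independence and \eqref{eq:Phib},
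\begin{align*}
\E[b_j(X-j)]&=\E[\varphi(N)]+y_j\,\Pro[N=1],\\
\Lambda&=\E[\varphi(N)]+y_j\,\E[\varphi(N+1)-\varphi(N)],\\
\E[\Phi_b(X-j)]&=\E[\psi(N)]+y_1\,\E\big[\varphi(N)\ind{N\ge1}\big]+\E\big[y(X\cap B)\ind{N=2}\big].
\end{align*}
The left inequality in \eqref{eq:sandwich} holds because $\varphi$ is non-decreasing and $\varphi(2)-\varphi(1)=1$. For the right inequality we use the two cases in \eqref{eq:choice}.

(a) Suppose that $L=4$. Then $\varphi$ takes the values $1,1,2,4,4,\dots$, so $\varphi(m+1)-\varphi(m)\le\varphi(m)\ind{m\ge1}$ for all $m$. The inequality follows from $\varphi\le\psi$ and $y_j\le y_1$.

(b) Suppose that $\Lambda\le3.7\,\Pi$. Since $L\ge4$, the values $\psi(0),\dots,\psi(4)$ are at least $1,1,2,6,16$, and the values $\varphi(1),\dots,\varphi(4)$ are at least $1,2,4,4$. Keeping only the terms with $N\le4$, and using \eqref{eq:odds} and Lemma~\ref{lem:second}, we get
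\[
\E[\Phi_b(X-j)]\ \ge\ H\prod_{a\in B}(1-y_a)\ \ge\ 3.7\,\Pi\ \ge\ \Lambda .
\]

\emph{Step 4: interpolation.}
Set $q_1=b_1$. For $j\ne1$, set
\[
q_j(S)=(1-\lambda_j)\,b_j(S)+\lambda_j\,\Phi_b(S),
\]
where $\lambda_j\in[0,1]$ is chosen so that $\E[q_j(X-j)]=\Lambda$. Such a value exists by \eqref{eq:sandwich}. Since $q\ge b$ pointwise, we have $\Phi_q(S)\ge\Phi_b(S)\ge q_j(S)$ for all $j\notin S$. Thus $q$ is a $\Lambda$-balanced admission rule.
\end{proof}

The next fact is proved in Appendix~\ref{app:poly}.

\begin{fact}\label{fact:poly}
For the rule of Lemma~\ref{lem:rule}, the initialization and each round of Algorithm~\ref{algo} take polynomial time.
\end{fact}

\subsection{Approximation Analysis: From Requests to Payoffs}\label{sec:payoffs}

Fix a feasible solution $(x,z)$ of \eqref{lp} with value $V$. We start with $k=1$.

\paragraph{Shadow chains.}
The \emph{shadow} of arm $i$ is a request chain on pairs $(s,f)$, where $s$ is a state of the arm and $f\in\{0,1\}$. The requesting states are those with $f=1$. Put $\mu_i(s,1)=x_i(s)$ and $\mu_i(s,0)=z_i(s)$, and keep only the pairs of positive mass. From $(s,f)$, the shadow draws $s'$ from $\nu_i$ if $f=1$, and from $P_i(s,\cdot)$ if $f=0$. It then sets $f'=1$ with probability $x_i(s')/(x_i(s')+z_i(s'))$. The equality constraints of \eqref{lp} say that $\mu_i$ is a stationary distribution. The rate of the shadow is $y_i$.

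We discard shadows of rate zero. If $\sum_i y_i<1$, we add a dummy chain that requests independently at each step with probability $1-\sum_i y_i$. We then run Algorithm~\ref{algo} with the rule of Lemma~\ref{lem:rule}. (If only one chain remains, its rate is $1$, and we use $q_1(\emptyset)=1$, for which $\Lambda=1$ and $\Pi=0$.) Whenever the shadow of arm $i$ is served, we play arm $i$. In all other rounds we play nothing.

\paragraph{Coupling the shadows to the arms.}
Until arm $i$ is first played, its shadow uses private randomness. After a play of arm $i$ in round $t$, and until its next play, the shadow copies the real trajectory. Its $\ell$-th step takes as $s'$ the state that the arm had in round $t+\ell$. A shadow advances at most once per round, so this step occurs in round $t+\ell$ or later, when that state has been observed.

\begin{lemma}\label{lem:coupling}
Under this coupling, the configurations have the same law as in Algorithm~\ref{algo} with independent steps. Every played arm is available. Apart from the first play of each arm, a play whose shadow is in state $(s,1)$ has mean payoff at least $p_i(s)$.
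\end{lemma}
\begin{proof}
For each arm and each $r\ge1$, sample in advance an independent infinite trajectory that starts from $\nu_i$ and moves by $P_i$. Let the real arm follow the $r$-th trajectory from its $r$-th play until its next play. This gives the arms their correct law.

By Lemma~\ref{lem:once}, the first step of a shadow after a play leaves a requesting state, and all further steps before the next play leave non-requesting states. The scheduler reads each trajectory in order, and its decisions do not depend on unread entries. Conditioned on everything it has used so far, the next entry therefore has law $\nu_i$ in the first case and $P_i(s,\cdot)$ in the second. This is the law required by the shadow's kernel.

An arm starts available and remains so until its first play. At any later play, the state $s$ of its shadow is one that the real arm has visited since its previous play. This state is available because $x_i(s)>0$. By monotonicity, the current state of the arm is available and pays at least $p_i(s)$.
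\end{proof}

Credit each play with $p_i(s)$, where $(s,1)$ is the state of the shadow. By Lemmas~\ref{lem:product} and~\ref{lem:rule}, the expected credit in every round is
\[
\frac{\Lambda}{\Pi+\Lambda}\sum_{i,s}p_i(s)x_i(s)\ \ge\ \gamma^*V .
\]
By Lemma~\ref{lem:coupling}, the expected total payoff is at least the expected total credit minus $n$.

\paragraph{More than one play per round.}
For general $k$, divide each round into $k$ slots and run one round of Algorithm~\ref{algo} per slot. All $k$ slots are simulated after the states of the round have been observed. We slow each shadow down by giving it states $(\omega,c)$ with $c\in\{0,\dots,k-1\}$. A step increases $c$ by one, except that $(\omega,k-1)$ moves to $(\omega',0)$ with $\omega'\sim K_i(\omega,\cdot)$. The state $(\omega,c)$ is requesting if $\omega$ is requesting and $c=0$.

The product of $\mu_i$ and the uniform distribution is stationary, so the rates are $y_i/k$ and sum to at most $1$. After a play in round $t$, the $\ell$-th real state is needed only at step $k\ell$, which falls in round $t+\ell$ or later. For the same reason, no arm is served twice in one round. Lemma~\ref{lem:coupling} thus holds with the same proof, and the expected credit per slot is at least $\gamma^*V/k$. We have proved the following result.

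\begin{theorem}\label{thm:round}
Consider any instance of $k$-SRB and any feasible solution of \eqref{lp} with value $V$. There is a randomized policy that uses polynomial time per round and, for every horizon $T$, collects an expected payoff of at least
\[
\gamma^*\,V\,T-n .
\]
In particular, $\opt\ge\gamma^*V^*$.
\end{theorem}

\section{Limits of the LP Relaxation}\label{sec:lower}

In this section $k=1$. We allow payoffs above $1$, since rescaling does not change $\opt/V^*$.

\subsection{Stochastic Recovery}

Let $u=u^*$, and put
\[
\rho=\frac{3u}{1+u}<1,\qquad v=\frac{1-\rho}{\rho},\qquad Z=1+3u+6u^2+6u^3 .
\]
Then $Z/\rho=M^*$. For small $\eta>0$, consider four two-state arms. Arms $1,2,3$ have parameters $(\eta,\eta/u)$ and payoff $1$. Arm $0$ is much slower. It has parameters $(\eta^2,\eta^2/v)$ and payoff $1+1/(vZ)$.

A two-state arm with parameters $(\eta,\theta)$ that is played whenever it is available has rate $\eta/(\eta+\theta)$. Here this gives rate $1-\rho$ for arm $0$ and rate $\rho/3$ for each other arm. The rates sum to $1$, so they define a feasible solution of \eqref{lp}, and
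\begin{equation}\label{eq:lpval}
V^*\ \ge\ 1+\frac{1-\rho}{vZ}=1+\frac1{M^*}=\frac1{\gamma^*}.
\end{equation}

\begin{lemma}\label{lem:opt}
On this instance, $\opt\le1+O(\eta)$.
\end{lemma}
\begin{proof}
Take a sequence of horizons along which $\opt(T)/T\to\opt$ and along which the expected state--action frequencies of optimal policies converge. All frequencies below are these limits. Every set of joint states is entered and left with the same frequency.

Let $\iota$ be the frequency of rounds without a play, and let $f_0$ be the frequency of plays of arm $0$. Let $\beta_m$ be the frequency of rounds in which arm $0$ is blocked and exactly $m$ other arms are available. Let $\iota_m$ be the frequency of such rounds without a play. Then $\beta_0=\iota_0$ and $\sum_m\iota_m\le\iota$. Since arm $0$ becomes blocked as often as it becomes available,
\begin{equation}\label{eq:f0}
f_0=v\sum_{m=0}^3\beta_m .
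\end{equation}

For $m\in\{0,1,2\}$, let $C_m$ be the set of joint states in which arm $0$ is blocked and at most $m$ other arms are available. Consider a round counted by $\beta_{m+1}-\iota_{m+1}$. The system enters $C_m$ if the played arm becomes blocked and no blocked arm recovers. This has probability at least $(\eta/u)(1-\eta)^3$. To leave $C_m$, either arm $0$ must recover, or two other arms must recover together, or one of them must recover while exactly $m$ are available. Therefore
\[
\frac{\eta}{u}(1-\eta)^3(\beta_{m+1}-\iota_{m+1})\ \le\ \eta^2+3\eta^2+(3-m)\,\eta\,\beta_m ,
\]
and so $\beta_{m+1}\le(3-m)u\,\beta_m+\iota_{m+1}+O(\eta)$. Unrolling this recursion gives
\[
\sum_{m=0}^3\beta_m\ \le\ Z\iota_0+(1+2u+2u^2)\iota_1+(1+u)\iota_2+\iota_3+O(\eta)\ \le\ Z\iota+O(\eta).
\]
Together with \eqref{eq:f0}, this yields $\opt=1-\iota+f_0/(vZ)\le1+O(\eta)$.
\end{proof}

The model of \cite{APBCS21} requires bounded blocking times. To meet this requirement, force an arm to recover after $D$ blocked rounds. For large $D$, forced recoveries have frequency at most $\eta^3$ under every policy. They therefore change \eqref{eq:f0} and the recursion by only $O(\eta)$. The mean blocking times decrease, so the rates used in \eqref{eq:lpval} remain feasible.

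Letting $\eta\to0$ and using Theorem~\ref{thm:round}, we obtain our main result.

\begin{theorem}\label{thm:tight}
The integrality gap of $1$-SRB is exactly $\gamma^*$. With one play per round, the same is true of blocking bandits with stochastic delays and of preemptive machine replenishment, even when these problems are restricted to four arms.
\end{theorem}

\subsection{Deterministic Recovery}

For an integer $b\ge3$, consider the instance of $1$-RB with three arms and payoff functions
\[
p_A(\tau)=\ind{\tau\ge3},\qquad p_B(\tau)=\ind{\tau\ge5},\qquad
p_C(\tau)=\begin{cases}1&\text{if }\tau<b,\\ (b-1)/2&\text{if }\tau\ge b.\end{cases}
\]
The solution
\[
x_A(3)=\frac13,\qquad x_B(5)=\frac15,\qquad x_C(b)=\frac{8}{15(b-1)},\qquad x_C(1)=\frac7{15}-x_C(b)
\]
is feasible, and $C$ is its irregular arm. Its value is $\frac{19}{15}-\frac{8}{15(b-1)}$.

\begin{lemma}\label{lem:det}
On this instance, $\opt(T)\le T$ for every $T$.
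\end{lemma}
\begin{proof}
We first show that arms $A$ and $B$ together earn at most $g/2+1$ in any $g$ consecutive rounds. Write $A$ or $B$ for a round in which that arm earns $1$, and $0$ for any other round. Extend the resulting word to the right by zeros. Two $A$'s are at distance at least $3$, and two $B$'s are at distance at least $5$.

Hence $AB$ is always followed by $0$, and $BA$ is always followed by $00$. The only nonzero letter that can follow $AB0$ is $A$, and $AB0A$ is always followed by $00$. The word can therefore be parsed from left to right into the blocks
\[
0,\quad A0,\quad B0,\quad AB00,\quad BA00,\quad AB0A00 .
\]
At most half the letters of each block are nonzero, and a prefix of length $\ell$ of a block has at most $\ell/2+1$ nonzero letters. This proves the bound.

Now cut the horizon after every play of $C$. A piece of length $g$ that ends with such a play gives $C$ the delay $g$. If $g<b$, every round of the piece pays at most $1$. The same is true of a final piece without a play of $C$. If $g\ge b$, the piece pays at most
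\[
\frac{g-1}{2}+1+\frac{b-1}{2}\ \le\ g .\qedhere
\]
\end{proof}

Letting $b\to\infty$ and using Theorem~\ref{thm:round} gives the following.

\begin{theorem}\label{thm:det}
The integrality gap of $1$-RB is at least $\gamma^*=0.7871\ldots$ and at most $15/19=0.7894\ldots$.
\end{theorem}

Our rounding is also asymptotically optimal on this family. For the rates $(7/15,1/3,1/5)$, Lemma~\ref{lem:rule} gives $\Lambda=16/15$ and $\Pi=64/225$, so the speed $\Lambda/(\Pi+\Lambda)$ equals $15/19$.

\section{Online Learning with Sublinear Regret}\label{sec:learning}

Consider $k$-RB with unknown payoff functions, independent payoff realizations in $[0,1]$, semi-bandit feedback and a known horizon $T$. The explore-then-commit scheme of \cite{PCS22} carries over to our rounding.

By \cite[Lemma 5.2 and Fact 5.3]{PCS22}, exploring for
$O\big(n(\tau^{\max})^2\epsilon^{-2}\ln(n\tau^{\max}T)/k\big)$
rounds estimates every $p_i(\tau)$ to within $\epsilon$, with probability at least $1-1/T$. We solve \eqref{lp} with these estimates and round the solution. The constraints do not involve the payoffs, so the solution is feasible. When the estimates are accurate, its true value is at least $V^*-2k\epsilon$.

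Theorem~\ref{thm:round} holds for arbitrary initial delays, and its policy does not use the payoffs. Moreover, $\opt(T)\le TV^*$ by \cite[Lemma 3.1]{PCS22}. Each exploration round costs at most $k$, so the expected payoff falls short of $\gamma^*\opt(T)$ by at most
\[
O\big(n(\tau^{\max})^2\epsilon^{-2}\ln(n\tau^{\max}T)+k\epsilon T+n\big).
\]
We choose $\epsilon$ to balance the first two terms. If this requires $\epsilon\ge1$, the bound holds trivially.

\begin{corollary}
There is a polynomial-time learning algorithm for $k$-RB whose expected payoff in $T$ rounds is at least
\[
\gamma^*\opt(T)-O\Big(n^{1/3}(k\tau^{\max})^{2/3}\,T^{2/3}\ln^{1/3}(n\tau^{\max}T)+n\Big).
\]
\end{corollary}

\section*{Conclusion and Further Directions}

We determined the integrality gap of recharging bandits with stochastic recovery and gave a polynomial-time rounding that attains it. For deterministic recovery, an interval of length less than $0.0024$ remains. We conjecture that the answer there is $15/19$. A proof would have to use more than the playing rates of the arms, since Theorem~\ref{thm:tight} limits every argument that is valid for all recovery laws. For $k\ge2$ we do not claim that $\gamma^*$ is tight, and for $k$-RB with $k\ge4$ the factor of \cite{PCS22} is larger. Finding the exact gap for each such $k$ seems to require a version of the stack with several servers.

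\begin{thebibliography}{APB$^+$21}

\bibitem[APB$^+$21]{APBCS21} A.~Atsidakou, O.~Papadigenopoulos, S.~Basu, C.~Caramanis, and S.~Shakkottai. Combinatorial blocking bandits with stochastic delays. In \emph{ICML}, 2021. arXiv:2105.10625.

\bibitem[BCMP75]{BCMP75} F.~Baskett, K.~M. Chandy, R.~R. Muntz, and F.~G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. \emph{Journal of the ACM}, 22(2), 1975.

\bibitem[BP03]{BP03} T.~Bonald and A.~Prouti\`ere. Insensitive bandwidth sharing in data networks. \emph{Queueing Systems}, 44, 2003.

\bibitem[BSSS19]{BSSS19} S.~Basu, R.~Sen, S.~Sanghavi, and S.~Shakkottai. Blocking bandits. In \emph{NeurIPS}, 2019. arXiv:1907.11975.

\bibitem[CVZ14]{CVZ14} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

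\bibitem[GMS10]{GMS10} S.~Guha, K.~Munagala, and P.~Shi. Approximation algorithms for restless bandit problems. \emph{Journal of the ACM}, 58(1), 2010.

\bibitem[HXCW23]{HXCW23} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. In \emph{NeurIPS}, 2023.

\bibitem[Kaw24]{K24} A.~Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. In \emph{STOC}, 2024.

\bibitem[Kel79]{K79} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem[KI18]{KI18} R.~Kleinberg and N.~Immorlica. Recharging bandits. In \emph{FOCS}, 2018.

\bibitem[KM26]{KM26} R.~Kleinberg and A.~Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

\bibitem[MS08]{MS08} K.~Munagala and P.~Shi. The stochastic machine replenishment problem. In \emph{IPCO}, 2008.

\bibitem[PC21]{PC21} O.~Papadigenopoulos and C.~Caramanis. Recurrent submodular welfare and matroid blocking bandits. arXiv:2102.00321, 2021.

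\bibitem[PCS22]{PCS22} O.~Papadigenopoulos, C.~Caramanis, and S.~Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. arXiv:2205.14790, 2022.

\bibitem[SZZ21]{SZZ21} D.~Simchi-Levi, Z.~Zheng, and F.~Zhu. Offline planning and online learning under recovering rewards. arXiv:2106.14813, 2021.

\bibitem[Whi88]{W88} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A, 1988.

\bibitem[Yan11]{Y11} Q.~Yan. Mechanism design via correlation gap. In \emph{SODA}, 2011.

\end{thebibliography}

\appendix

\section{Optimal Rounding Guarantees for Planning: Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:Z}}\label{app:Z}

The claim is trivial if $y(B)=0$. Fix $|B|$ and $\rho=y(B)\in(0,1)$. Among the non-negative rate vectors with sum $\rho$, choose a minimizer of $Z$ with as few positive coordinates as possible.

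We claim that its positive coordinates are equal. Suppose that $y_a\ne y_b$ are both positive. Keep the other rates and the sum $s=y_a+y_b$ fixed, and vary the product $r=y_ay_b$ over $[0,s^2/4]$. The function $Z$ is affine in the two quantities
\[
u_a+u_b=\frac{s-2r}{1-s+r}\qquad\text{and}\qquad u_au_b=\frac{r}{1-s+r}.
\]
It is therefore a fractional linear function of $r$ with no pole on this interval, so it is strictly monotone or constant. Our minimizer is an interior point, so the function is constant. Moving to $r=0$ then gives a minimizer with fewer positive coordinates, a contradiction.

We may thus assume that there are $m$ equal rates $u/(1+u)$. Then $\rho=mu/(1+u)$ and
\[
Z=\sum_{\ell=0}^m m(m-1)\cdots(m-\ell+1)\,u^\ell .
\]
With $\xi=mu$, we must show that $(1+u)Z\ge M^*\xi$. For $m=3$ this is the definition of $M^*$. For $m\ne3$ we prove the stronger inequality $(1+u)Z-3.7\,\xi\ge0$.

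For $m=1$, it follows from $(1+u)^2\ge4u$. For $m=2$, the left-hand side is the polynomial $f_1$ in the table below. For $m\ge4$, put $h=1/m\in(0,1/4]$. Dropping the terms of degree above four gives
\[
(1+u)Z\ \ge\ 1+(1+h)\xi+\xi^2+(1-h)^2\xi^3+(1-h)(1-2h)^2\xi^4 .
\]
We have the identities
\[
(1-h)^2=\tfrac{15}{16}-\tfrac32h+\big(h-\tfrac14\big)^2,\qquad
(1-h)(1-2h)^2=\tfrac58-\tfrac74h+\big(h-\tfrac14\big)^2(6-4h).
\]
Dropping the last term of each leaves a lower bound that is affine in $h$. It suffices to check this bound at $h=0$ and $h=1/4$. After subtracting $3.7\,\xi$, these two cases give $f_2$ and $f_3$.
\[
\begin{array}{l|c|c|c}
f(\xi)&\xi_0&f(\xi_0)&f'(\xi_0)\\\hline
f_1=1-2.2\,\xi+\xi^2+\tfrac14\xi^3&0.8&0.008&-0.12\\[2pt]
f_2=1-2.7\,\xi+\xi^2+\tfrac{15}{16}\xi^3+\tfrac58\xi^4&0.6&0.0235&0.0525\\[2pt]
f_3=1-2.45\,\xi+\xi^2+\tfrac9{16}\xi^3+\tfrac3{16}\xi^4&2/3&2/135&-13/90
\end{array}
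\]
In each row, $f''\ge2$ on $[0,\infty)$ and $f(\xi_0)>f'(\xi_0)^2/4$. By Fact~\ref{fact:tangent}, all three polynomials are positive on $[0,\infty)$. \qed

\subsection{Proof of Fact~\ref{fact:poly}}\label{app:poly}

For any set $B$, the distribution of $|X\cap B|$ can be computed by dynamic programming. The same table lets us sample $X\cap B$ conditioned on its size. As a function of $L$, the quantity $\Lambda$ is piecewise linear with $O(n)$ pieces. Hence $L$, $\Lambda$ and all the $\lambda_j$ are rational numbers computable in polynomial time. So is $a_i(S)$ for any given $S$. This covers each round of the algorithm.

It remains to sample from $\pi$. By Lemma~\ref{lem:product}, the stack is empty with probability $\Pi/(\Pi+\Lambda)$, and it has $i$ on top with probability $y_i\Lambda/(\Pi+\Lambda)$. Given $i$, the set $S$ beneath it has probability $\Pro[X-i=S]\,q_i(S)/\Lambda$.

For $|S|\ge4$, the value $q_i(S)$ depends only on $|S|$ and on whether $1\in S$. We can therefore sample $S$ by choosing among the $O(n^3)$ sets of size at most three and the $O(n)$ classes of larger sets, and then sampling within the chosen class. We order $S$ from the top down, taking $j$ as the top of the remaining set $S'$ with probability $q_j(S'-j)/\Phi_q(S')$. Finally, we draw each $\omega_j$ from $\mu_j$, conditioned on being requesting if $j$ is on the stack and on being non-requesting otherwise. \qed

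\end{document}
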